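\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oP}{o_{\bP}(1)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\bar\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Small Singular Values of Sparse Complex Gaussian Matrices under Arbitrary Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose entries are independently standard complex Gaussian with probability $p$ and zero otherwise, where $np\to\infty$ and $p\ln n\to0$. Zeng observed that a large deterministic shift $M$ can make the least singular value of $M+A$ arbitrarily small. We construct a shift that does this to $((\ln2)^2-o(1))/p$ singular values, and we prove that the constant is optimal. More precisely, for $0<\e=o(\sqrt{np})$, the number of singular values in $[0,\e]$ under the worst shift is, in probability,
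\[
(1+o(1))\max\left\{\frac{(\ln2)^2}{p},\ \frac2\pi\,\e\sqrt{\frac np}\right\}.
\]
For $p=n^{\delta-1}$ with fixed $\delta\in(0,1)$, we also show that $(1+o(1))p^{-1}\ln(1/p)$ extra rows are necessary and sufficient for the least singular value to have a shift-independent lower bound with high probability.
\end{abstract}

\section{Introduction}\label{intro}
Write $\s_1(X)\ge\dots\ge\s_n(X)$ for the singular values of a matrix $X$ with $n$ columns. If $X$ is a complex Ginibre matrix and $M$ is deterministic, then each singular value of $M+X$ stochastically dominates the corresponding singular value of $X$. This is \'Sniady's comparison theorem (\cite{Sn02}, see also \cite{BKMS21}), and it says that no shift is worse than $M=0$. We will locate, to leading order, the point of the spectrum where this principle starts to hold for sparse matrices.

Throughout, $A$ has entries $A_{ij}=\delta_{ij}\xi_{ij}$, where the $\delta_{ij}$ are Bernoulli$(p)$, the $\xi_{ij}$ are standard complex Gaussians, and all are independent. It is $n\times n$ unless stated otherwise. For $p=n^{\delta-1}$, Zeng \cite{Ze22} proves the Ginibre-type bound $\bP[\s_n(A)\le\e]\le e^{-cnp}+O(\e^2n/p)$. He then shows that no such bound holds uniformly over shifts. For our matrix, his Theorem 10.1 reads:

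\begin{thm}[Zeng]\label{zeng}
There are matrices $M$ of arbitrarily large norm $L$ such that
\[
\bP\left[\s_n(M+A)\le Cn^{3/2}/L\right]\ge0.99(1-p),
\]
where $C$ depends only on $p$.
\end{thm}

Theorem \ref{zeng} concerns one singular value. To measure how much more a shift can do, define
\[
N(X,\e)=\#\{j:\s_j(X)\le\e\},\qquad
\Delta(\e)=\max\left\{\frac{(\ln2)^2}{p},\ \frac2\pi\,\e\sqrt{\frac np}\right\}.
\]
Our main result identifies the worst case.

\begin{thm}\label{main}
Suppose $np\to\infty$ and $p\ln n\to0$.
\begin{enumerate}
\item For every $\gamma>0$,
\[
\sup_{M\in\bC^{n\times n}}\ \sup_{\e>0}\ \bP\big[N(M+A,\e)>(1+\gamma)\Delta(\e)\big]\to0.
\]
\item If $0<\e_n=o(\sqrt{np})$, there are diagonal matrices $M_n$ such that $N(M_n+A,\e_n)/\Delta(\e_n)\to1$ in probability. When the second term of $\Delta(\e_n)$ is at least the first, one can take $M_n=0$.
\end{enumerate}
\end{thm}

We write $\oP$ for a random quantity tending to $0$ in probability, and ``with high probability'' means with probability tending to $1$. Since $\s_{n-m}(X)\le\e$ exactly when $N(X,\e)>m$, the theorem gives a sharp threshold for shift-independence.

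\begin{cor}\label{cor}
Suppose $np\to\infty$ and $p\ln n\to0$. Fix $\gamma\in(0,1)$ and let $0\le m=m_n<n$.
\begin{enumerate}
\item If $m\le(1-\gamma)(\ln2)^2/p$, then for any $\e_n>0$ there are $M_n$ such that $\s_{n-m}(M_n+A)\le\e_n$ with high probability.
\item If $m\ge(1+\gamma)(\ln2)^2/p$, then for all deterministic $M_n$,
\[
\s_{n-m}(M_n+A)\ge(1-\oP)\,\frac\pi2\,m\sqrt{\frac pn}.
\]
If also $m=o(n)$, this holds with equality for $M_n=0$.
\end{enumerate}
\end{cor}

The least singular value itself can be made shift-independent by adding rows. Our methods show how many are needed.

\begin{thm}\label{rect}
Fix $\delta,\gamma\in(0,1)$, let $p=n^{\delta-1}$, and let $A$ be $(n+k)\times n$.
\begin{enumerate}
\item If $0\le k\le(1-\gamma)p^{-1}\ln(1/p)$, then for any $\e_n>0$ there are $M_n$ such that $\s_n(M_n+A)\le\e_n$ with high probability.
\item If $k\ge(1+\gamma)p^{-1}\ln(1/p)$, there is $c=c(\delta,\gamma)>0$ such that for large $n$ and every $M\in\bC^{(n+k)\times n}$,
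\[
\bP[\s_n(M+A)\le\e]\le n^{-c}+4n\e^2,\qquad\e\ge0.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In Theorem \ref{rect} it is the threshold for $k$ that is sharp. We do not claim that the coefficient of $\e^2$ is optimal.
\end{remark}

The closest earlier bound we know to Corollary \ref{cor} is Theorem 2.10 of Basak and Rudelson \cite{BR19}, which builds on the distance argument of Tao and Vu \cite{TV10a}. It is stated for scalar shifts and gives $\s_{n-m}\ge cm\sqrt{p/n}$ for $m\ge C\max\{p^{-1}\ln n,\sqrt{n\ln n}\}$. That theorem allows general real entries and has a quantitative failure probability. For complex Gaussian entries, we obtain the optimal range of $m$ and the optimal constant, over all shifts.

The least singular value bounds for sparse noise in \cite{TV08,SSZ24} depend on $\|M\|$. For dense noise, Tikhomirov \cite{Ti16} proves a shift-independent bound when $k$ is proportional to $n$, and Hu, Song and Wu \cite{HSW26} determine how $\bE\s_n$ depends on the shift in the square real Gaussian case. Diagonal shifts with a zero block were used as counterexamples by Rudelson (see \cite[Example 1.1]{JSS22}), by Tao and Vu \cite{TV10b}, and in Theorem \ref{zeng}. Our examples belong to the same family, with the block size tuned to the sparsity. Most of our work goes into proving that no other shift does asymptotically better.

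\section{Proof Overview}\label{overview}
From here on we assume $np\to\infty$ and $p\ln n\to0$. The shift $M$ and all parameters not called fixed may depend on $n$. Put
\[
d=np,\qquad\e_*=\frac\pi2(\ln2)^2d^{-1/2},\qquad\eta_0=d^{-1/4}.
\]
The two terms of $\Delta(\e)$ agree at $\e=\e_*$. Theorem \ref{main} is the combination of the next two statements.

\begin{thm}\label{upper}
For all sequences of shifts $M$ and numbers $\e>0$,
\[
N(M+A,\e)\le(1+\oP)\Delta(\e).
\]
\end{thm}

\begin{thm}\label{lower}
Let $\e>0$.
\begin{enumerate}
\item Let $M=\diag(L,\dots,L,0,\dots,0)$ with $\lceil2(\ln2)/p\rceil$ zeros, where $L\e/d\to\infty$. Then $pN(M+A,\e)\ge(\ln2)^2-\oP$.
\item If $\e_*\le\e=o(\sqrt d)$, then $pN(A,\e)=(1+\oP)\frac2\pi\e\sqrt d$.
\end{enumerate}
\end{thm}

\subsection{Spread and Localized Weights}\label{weights}
Since $\|M\|$ is unrestricted, we work with resolvents rather than nets. Let $B=M+A$ and
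\[
H=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.
\]
We index $H$ by $V=V_1\sqcup V_2$, where the two \emph{sides} $V_1$ and $V_2$ are the rows and the columns of $B$. For $z=E+\ii\eta$ with $\eta>0$, set
\[
G(z)=(H-z)^{-1},\qquad\Pi(z)=\eta\operatorname{Im}G(z)=\eta^2\big((H-E)^2+\eta^2\big)^{-1}.
\]
Then $0\preceq\Pi(z)\preceq I$. We call $w_v(z)=\Pi(z)_{vv}$ the \emph{weight} of $v$, and we write
\[
\nu(z)=p\sum_{v\in V_1}w_v(z),\qquad\theta=\nu(\ii),\qquad\tb=\bE\theta.
\]
Thus $\nu(z)/p$ is a smoothed count of the singular values within $\eta$ of $|E|$.

A sparse row can easily miss $O(1/p)$ indices of large weight. It is unlikely to miss the same total weight spread over many more indices. To separate these situations, define the \emph{spread mass} and the \emph{localized mass} by
\begin{align*}
S_j(z,\la)&=\frac{p}{1+p\la}\sum_{v\in V_j}\frac{w_v(z)}{1+\la w_v(z)},\\
\ell(\tau)&=\min_{j=1,2}\ p\sum_{v\in V_j}w_v(\ii\eta_0)\one\{w_v(\ii\eta_0)>\tau\}.
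\end{align*}

\subsection{Theorem \ref{upper} Proof Overview}
When the matrix has size $O(1/p)$, a determinant computation bounds the number of small singular values by the number of unmatched rows in a random bipartite graph. This is where $(\ln2)^2$ comes from (Section \ref{small}). When the localized mass is negligible, Schur's formula gives the bound $\frac2\pi\e\sqrt{n/p}$ (Section \ref{spread}).

Two further facts connect these cases. First, a small amount of spread mass on one side already destroys the localized mass on the other. This is why $\Delta$ is a maximum and not a sum. Second, if the weights are localized, then they lie essentially on a \emph{deterministic} set of not many more than $1/p$ indices. Conditioning on the noise outside that block returns us to the small case (Section \ref{local}).

\section{Notation}
The table lists the recurring symbols.
\begin{center}
\begin{tabular}{|l|l|}
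\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$A,\ N(X,\e),\ \Delta(\e)$&See Section \ref{intro}.\\
$d,\ \e_*,\ \eta_0$&See Section \ref{overview}.\\
$B,H,V_j,G,\Pi,w_v,\nu,\theta,\tb,S_j,\ell$&See Section \ref{weights}.\\
$H^{(v)}$&$H$ with row and column $v$ deleted.\\
$G^{(v)},\ \Pi^{(v)},\ w_u^{(v)},\ S_j^{(v)}$&The same objects, built from $H^{(v)}$.\\
$\bP_v,\ \bE_v$&Probability and expectation given $H^{(v)}$.\\
$X_{IJ}$&Submatrix with rows $I$ and columns $J$.\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}
In this section $B$ is $(n+k)\times n$ with $k\ge0$. The singular value decomposition of $B$ gives
\begin{equation}\label{sides}
p\sum_{v\in V_2}w_v(\ii\eta)=\nu(\ii\eta)-pk,\qquad\text{and}\qquad p\sum_{v\in V_2}w_v(z)=\nu(z)\ \text{ if }k=0.
\end{equation}
By functional calculus, $w_v(\ii\eta)$ is nondecreasing in $\eta$, and
\begin{equation}\label{compare}
w_v(\ii y)\le y^2w_v(\ii)\ \text{ for }y\ge1,\qquad w_v(z)\le3w_v(\ii y)\ \text{ for }|z|\le y.
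\end{equation}
The last inequality uses $x^2+y^2\le3((x-E)^2+y^2)$ for $|E|\le y$.

Let $h_v$ be column $v$ of $H$ without its diagonal entry. It is supported on the side opposite to $v$. There it equals a deterministic vector plus a vector of i.i.d.\ copies of $A_{11}$, independent of $H^{(v)}$. Put $Q_v(z)=h_v^*\Pi^{(v)}(z)h_v$. Schur's formula $G_{vv}=-(z+h_v^*G^{(v)}h_v)^{-1}$ yields
\begin{equation}\label{schur}
w_v(z)\le\eta|G_{vv}|\le\frac{\eta^2}{\eta^2+Q_v(z)}.
\end{equation}
For $E=0$ both inequalities are equalities, since the diagonal blocks of $G^{(v)}(\ii\eta)$ are those of $\ii\Pi^{(v)}/\eta$. We also have $G_{uu}-G^{(v)}_{uu}=G_{uv}G_{vu}/G_{vv}$ and $\sum_u|G_{uv}|^2=\sum_u|G_{vu}|^2=w_v/\eta^2$. By Cauchy--Schwarz,
\begin{equation}\label{cavity}
\sum_{u\ne v}\big|w_u(z)-w_u^{(v)}(z)\big|\le\frac{w_v(z)}{\eta|G_{vv}|}\le1.
\end{equation}

We need a lower tail bound for $Q_v$ that ignores the shift. It follows from a Fourier representation and Herbst's argument. (See \cite{BLM13} for Herbst's argument and for the logarithmic Sobolev and Efron--Stein inequalities.)

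\begin{lem}\label{row}
Let $0\preceq P\preceq I$ and a vector $m$ be deterministic, and let $a$ have i.i.d.\ entries distributed as $A_{11}$. For $\la>0$,
\[
\bE e^{-\la(m+a)^*P(m+a)}\le\exp\Big(-\frac{p\la}{1+p\la}\sum_j\frac{P_{jj}}{1+\la P_{jj}}\Big).
\]
\end{lem}
\begin{proof}
Let $g$ be an independent standard complex Gaussian vector and $\phi=(\la P)^{1/2}g$. Then $e^{-\la h^*Ph}=\bE_ge^{2\ii\operatorname{Re}\phi^*h}$ for every $h$. Take $h=m+a$, average over $a$ first, and discard the phase coming from $m$. The left side of the lemma is then at most
\[
\bE\prod_j\big(1-p+pe^{-|\phi_j|^2}\big)\le\bE e^{-pX},\qquad X=\sum_j\big(1-e^{-|\phi_j|^2}\big).
\]
Here $\bE X=\sum_j\la P_{jj}/(1+\la P_{jj})$. As a function of the real coordinates of $g$,
\[
|\nabla X|^2\le4\la\sum_j|\phi_j|^2e^{-2|\phi_j|^2}\le4\la X.
\]
These coordinates have variance $1/2$, so the logarithmic Sobolev inequality reads $\operatorname{Ent}(f^2)\le\bE|\nabla f|^2$. Apply it to $f=e^{-sX/2}$. With $\psi(s)=-\ln\bE e^{-sX}$, we get $\psi-s\psi'\le\la s^2\psi'$. Hence $\psi(s)(1+\la s)/s$ is nondecreasing. Its limit at $0$ is $\bE X$, so $\psi(p)\ge p\,\bE X/(1+p\la)$.
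\end{proof}

Call $v\in V_j$ \emph{$(z,\la,t)$-exceptional} if $Q_v(z)<S_{3-j}(z,\la)-t-p$. By (\ref{cavity}) we have $S_{3-j}-p\le S_{3-j}^{(v)}$. Lemma \ref{row} and Markov's inequality therefore give
\begin{equation}\label{exc}
\bP_v[v\text{ is $(z,\la,t)$-exceptional}]\le e^{-\la t}.
\end{equation}
A union bound over $V$ would cost a logarithm. The next lemma avoids this by counting exceptional indices according to their weight.

\begin{lem}\label{weighted}
Let $\cX\subset V$ be a random set with $\bP_v[v\in\cX]\le\alpha$ for all $v$. For $\Theta\ge1$ and any integer $q\ge2$,
\[
\bE\Big[\one\{\theta\le\Theta\}\,p\sum_{v\in\cX}w_v(\ii)\Big]\le C_q\Theta^3\alpha^{1-1/q}.
\]
In particular, if $\la t/\ln(2+\tb)\to\infty$ and $\cX$ is the set of $(z,\la,t)$-exceptional indices, then $p\sum_{v\in\cX}w_v(\ii)=\oP$.
\end{lem}
\begin{proof}
Condition on $H^{(v)}$. Let $K$ be the block of $\Pi^{(v)}(\ii)$ on the side opposite to $v$. Write $|x|_K^2=x^*Kx$, $h_v=m+a$ and $\theta_v=p\tr\Pi^{(v)}(\ii)$. Since $w_v(\ii)=(1+|m+a|_K^2)^{-1}$, the triangle inequality and Jensen's inequality give
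\[
w_v(\ii)\le\frac{2(1+|a|_K^2)}{1+|m|_K^2},\qquad\bE_vw_v(\ii)\ge\frac1{(1+|m|_K^2)(1+\theta_v)}.
\]
Given the Bernoulli factors $\delta_j$ of $a$, the variable $|a|_K^2$ is a nonnegative combination of standard exponentials whose coefficients sum to $Z=\sum_j\delta_jK_{jj}$. So its $L^q$ norm is at most $q\|Z\|_q$. From $\bE_vZ^q\le\theta_v\bE_v(Z+1)^{q-1}$, induction gives $\|Z\|_q\le\theta_v+q$. By H\"older's inequality,
\[
\bE_v\big[w_v(\ii)\one\{v\in\cX\}\big]\le C_q(1+\theta_v)^2\alpha^{1-1/q}\,\bE_vw_v(\ii).
\]
Let $\vartheta=p\tr\Pi(\ii)\le2\theta$. By (\ref{cavity}), $|\theta_v-\vartheta|\le2$, so
\[
\one\{\theta\le\Theta\}\le\one\{\theta_v\le4\Theta\}\le\one\{\vartheta\le6\Theta\}.
\]
Multiply the H\"older bound by $p\one\{\theta_v\le4\Theta\}$, take expectations and sum over $v$. This proves the first claim. For the second, use (\ref{exc}) and Markov's inequality with $q=2$ and $\Theta=(2+\tb)e^{\la t/12}$.
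\end{proof}

Finally, the weights fluctuate little once $\eta$ exceeds the size of a noise entry.

\begin{lem}\label{var}
Let $k=0$. There is an absolute constant $C_0$ such that for all $y\ge1$ and $v\in V$,
\[
\Var w_v(\ii y)\le C_0y^{-2}\,\bE\big[w_v(\ii y)^2(1+\theta)\big].
\]
Moreover, $\Var\theta=O(p\tb^2)$.
\end{lem}
\begin{proof}
Take $z=\ii y$. For $a\in V_1$ and $b\in V_2$, replace $A_{ab}$ by an independent copy $A'_{ab}$, and mark the resulting quantities with primes. The Efron--Stein inequality and symmetry give
\[
\Var f\le\sum_{a,b}\bE\big[(f'-f)^2\one\{|A'_{ab}|\ge|A_{ab}|\}\big].
\]
On this event, $\Xi=H'-H$ has norm at most $\zeta=2|A'_{ab}|$, and $\zeta$ is independent of $H$.

Since $G=(H+\ii y)(H^2+y^2)^{-1}$ and $H^2$ is block diagonal, the numbers $\rho_{uv}=y^2|G_{uv}|^2$ are symmetric in $u,v$. They satisfy $\sum_u\rho_{uv}=w_v$. From $G'=(I-G'\Xi)G$ we get
\[
y|G'_{uu}|=w'_u=y^2\|G'e_u\|^2\le(1+\zeta)^2w_u.
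\]
Expand $G'-G=-G\Xi G+G\Xi G'\Xi G$ and use $|G'_{ab}|,|G'_{ba}|\le1$. This gives
\begin{equation}\label{increment}
|w'_v-w_v|\le\frac{2\zeta(1+\zeta)^3}{y}\Big(\sqrt{\rho_{va}\rho_{vb}}+\frac{\rho_{va}w_b+\rho_{vb}w_a}{y}\Big).
\end{equation}
Now $\bE\zeta^2(1+\zeta)^6=O(p)$ and $\sum_{a,b}\rho_{va}\rho_{vb}\le w_v^2$. By (\ref{compare}), $\sum_{a,b}\rho_{va}^2w_b^2\le w_v^2y^2\theta/p$, and the same holds with $a$ and $b$ exchanged. The first claim follows.

For the second, take $y=1$ and sum (\ref{increment}) over $v$. We obtain $|\theta'-\theta|\le6p\zeta(1+\zeta)^3\sqrt{w_aw_b}$. Hence $\Var\theta\le Cp\,\bE\theta^2=Cp(\Var\theta+\tb^2)$, and $p\to0$.
\end{proof}

\section{The Low-Dimensional Case}\label{small}
Let $A_r$ be the $r\times r$ version of $A$, with the same $p$. This section proves the following.

\begin{thm}\label{smallthm}
Fix $\Lambda\ge1$ and $\gamma>0$. If $\e\to0$, then
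\[
\sup_{r\le\Lambda/p}\ \sup_{M\in\bC^{r\times r}}\bP\big[pN(M+A_r,\e)>(\ln2)^2+\gamma\big]\to0.
\]
\end{thm}

The nonzero entries of $A_r$ form a random bipartite graph. Let $D_r$ be the number of rows left uncovered by a maximum matching, with $D_0=0$. If $rp\to c\in(0,\infty)$, this graph converges locally to the Poisson$(c)$ Galton--Watson tree. The formula of Karp and Sipser \cite{KS81}, extended to all graph sequences with that limit by Bordenave, Lelarge and Salez \cite[Theorems 1 and 2]{BLS13}, gives
\begin{equation}\label{ks}
pD_r\to\Phi(c):=x+y+xy-c\quad\text{in probability}.
\end{equation}
Here $x$ is the smallest root of $x=c\exp(-ce^{-x})$ and $y=ce^{-x}$.

\begin{lem}\label{phi}
We have $\Phi(c)\le(\ln2)^2$ for all $c>0$, with equality at $c=2\ln2$.
\end{lem}
\begin{proof}
The number $y$ is a root of the same equation, so $y\ge x$. As $c=ye^x$,
\[
\Phi(c)=x-y(e^x-1-x)\le x-x(e^x-1-x).
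\]
The right side has derivative $(1+x)(2-e^x)$. Its maximum over $x\ge0$ is therefore its value $(\ln2)^2$ at $x=\ln2$. For $c=2\ln2$, the map $x\mapsto c\exp(-ce^{-x})$ has derivative at most $c/e<1$. So its only fixed point is $\ln2$, and $x=y=\ln2$.
\end{proof}

It is classical that generic entries placed on a matching increase the rank of a matrix (see \cite{Mu00}). The next lemma makes this quantitative by comparing determinants at two scales, in the spirit of L\"uck's argument \cite{Lu94}. The size of $M$ cancels in the comparison.

\begin{lem}\label{det}
For $r\le\Lambda/p$, $M\in\bC^{r\times r}$ and $0<\e\le1/2$,
\[
\bE N(M+A_r,\e)\,\ln\frac1{2\e^2}\le\max_{s\le r}\bE D_s\,\ln\frac1{\e^2}+r\ln(32\Lambda).
\]
\end{lem}
\begin{proof}
Let $X=M+A_r$. By Cauchy--Binet,
\[
F(\e):=\ln\det(X^*X+\e^2)=\ln\sum_{|I|=|J|}\e^{2(r-|I|)}|\det X_{IJ}|^2.
\]
Let $\mu=|\det M_{I_0J_0}|$ be the largest absolute value of a minor of $M$, where the empty minor equals $1$.

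Distinct multilinear monomials in the entries of $A_r$ are orthogonal. Thus $\bE|\det X_{IJ}|^2$ is a sum of at most $4^r$ terms of the form $|\det M_{I'J'}|^2s!\,p^s$ with $s\le r$. Each is at most $\mu^2\Lambda^r$. By Jensen's inequality,
\begin{equation}\label{Fup}
\bE F(1)\le\ln\mu^2+r\ln(16\Lambda).
\end{equation}

For a standard complex Gaussian $\xi$ we have $\bE\ln|\xi|^2>-\ln2$. Averaging over the argument of $\xi$ gives
\[
\bE\ln|\alpha+\beta\xi|^2=\bE\ln\max\{|\alpha|^2,|\beta\xi|^2\}\ge\max\{\ln|\alpha|^2,\ \ln|\beta|^2-\ln2\}.
\]
Apply this one variable at a time. If a multi-affine polynomial $f$ in independent Gaussians has a monomial of degree $s$ with coefficient $\beta$, we get $\bE\ln|f|^2\ge\ln|\beta|^2-s\ln2$.

Now condition on the $\delta_{ij}$ and choose a maximum matching in the block $I_0^c\times J_0^c$. Say it covers rows $I_1$ and columns $J_1$ and misses $D$ rows. Then $D$ has the law of $D_{r-|I_0|}$. In $\det X_{I_0\cup I_1,\,J_0\cup J_1}$, the product of the Gaussians on the matching has coefficient $\pm\det M_{I_0J_0}$. Keeping only this minor in $F(\e)$, we find
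\begin{equation}\label{Flow}
\bE F(\e)\ge\ln\mu^2-r\ln2-\bE D\,\ln\e^{-2}.
\end{equation}
Finally,
\[
F(1)-F(\e)=\sum_j\ln\frac{1+\s_j(X)^2}{\e^2+\s_j(X)^2}\ge N(X,\e)\ln\frac1{2\e^2}.
\]
Subtract (\ref{Flow}) from (\ref{Fup}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{smallthm}]
Any sequence $s\le\Lambda/p$ has a subsequence along which $sp$ converges. So (\ref{ks}), Lemma \ref{phi} and the bound $D_s\le s$ give $p\max_{s\le\Lambda/p}\bE D_s\le(\ln2)^2+o(1)$. By Lemma \ref{det}, the same bound holds for $p\,\bE N(M+A_r,\e)$, uniformly in $r$ and $M$. Replacing one row changes $N$ by at most $1$, so Efron--Stein gives $\Var(pN)\le p^2r\le\Lambda p$. Chebyshev's inequality finishes the proof.
\end{proof}

\section{The Spread Case}\label{spread}
We return to the $n\times n$ matrix $B=M+A$. Our goal here is:

\begin{thm}\label{spreadthm}
Let $\e\ge\e_*$, and let $\tau>0$ satisfy $\tau\ln(2+\tb)\to0$. For each fixed $\gamma>0$ there is $C_\gamma$ such that with high probability
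\[
pN(B,\e)\le\Big(\frac2\pi+\gamma\Big)\e\sqrt d+C_\gamma\,\ell(\tau).
\]
If $\e\ge\eta_0/4$, the last term can be omitted.
\end{thm}

We first bound the smoothed count.

\begin{lem}\label{nu}
Let $z=E+\ii\eta$, and let $\tau$ be as in Theorem \ref{spreadthm}.
\begin{enumerate}
\item If $|z|\le\eta_0$ and $\eta\sqrt d$ is bounded away from $0$, then $\nu(z)\le(1+\oP)\eta\sqrt d+3\ell(\tau)$.
\item If $\eta/\eta_0$ is bounded away from $0$, then $\nu(z)\le(1+\oP)\eta\sqrt d$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\cX$ be the set of $(z,\la,t)$-exceptional indices and $b=p\sum_{v\in\cX}w_v(z)$. If $S_j(z,\la)>\eta\sqrt d+t+p$, then (\ref{schur}) gives $w_v(z)\le\eta/\sqrt d$ for all $v\in V_{3-j}\setminus\cX$. Summing and using (\ref{sides}), we see that in all cases
\begin{equation}\label{either}
\nu(z)\le\eta\sqrt d+b\qquad\text{or}\qquad\max_jS_j(z,\la)\le\eta\sqrt d+t+p.
\end{equation}

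For part 1, note that $(\tau+p)\ln(2+\tb)\to0$, because $\tb\le n$ and $p\ln n\to0$. We can therefore choose $\la$ and $t$ with
\[
\la(\tau+p)\to0,\qquad t\to0,\qquad\la t/\ln(2+\tb)\to\infty.
\]
Lemma \ref{weighted} and (\ref{compare}) give $b=\oP$. Let $j$ attain the minimum in $\ell(\tau)$, and keep in $S_j$ only the indices with $w_v(\ii\eta_0)\le\tau$. By (\ref{compare}),
\[
S_j(z,\la)\ge\frac{\nu(z)-3\ell(\tau)}{(1+p\la)(1+3\la\tau)}.
\]
Either alternative in (\ref{either}) now gives the claim.

For part 2, take $\la=d^{-1/16}$ and $t=d^{1/8}=o(\eta\sqrt d)$. Then $S_j\ge\nu(z)/(1+\la)^2$, while (\ref{exc}) gives $\bE b\le2d\exp(-d^{1/16})\to0$. Apply (\ref{either}) again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spreadthm}]
Fix $\beta\in(0,1)$ and an integer $T$. Consider the points $z_j=\e(j/T^2+\ii/T)$ for integers $|j|\le(1+\beta)T^2$. If $T$ is large enough in terms of $\beta$, comparison with $\int(1+u^2)^{-1}du=\pi$ shows that
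\[
\sum_j\frac1{1+(j/T-Tx/\e)^2}\ge(\pi-\beta)T\qquad\text{for all }|x|\le\e.
\]
The matrix $H$ has $2N(B,\e)$ eigenvalues in $[-\e,\e]$, and $p\tr\Pi(z)=2\nu(z)$. Hence
\[
(\pi-\beta)T\,pN(B,\e)\le\sum_j\nu(z_j).
\]
The sum has at most $2(1+\beta)T^2+1$ terms, each with $\eta=\e/T$. If $\e<\eta_0/4$, then $|z_j|\le3\e\le\eta_0$ and part 1 of Lemma \ref{nu} applies. Otherwise part 2 applies. Taking $\beta$ small and $T$ large proves the theorem.
\end{proof}

The localized mass is always negligible when $\tb$ is large.

\begin{lem}\label{large}
If $\tb\to\infty$, then $\ell(10/\tb)=\oP$.
\end{lem}
\begin{proof}
Let $\cX$ be the set of $(\ii,1,\tb/8)$-exceptional indices. We have $S_j(\ii,1)\ge\theta/4$, and $\theta/\tb\to1$ in probability by Lemma \ref{var}. So with high probability every $v\notin\cX$ has $Q_v(\ii)\ge\tb/10$, and hence $w_v(\ii\eta_0)\le w_v(\ii)\le10/\tb$. On this event $\ell(10/\tb)\le p\sum_{v\in\cX}w_v(\ii)$, which is $\oP$ by Lemma \ref{weighted}.
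\end{proof}

\section{The Localized Case}\label{local}
It remains to treat bounded $\tb$ when neither side has appreciable spread mass.

\begin{thm}\label{localthm}
Suppose $\tb$ is bounded and all square submatrices of $M$ are invertible. Fix $\gamma>0$. If $\la\to\infty$ sufficiently slowly, then with high probability
\[
\max_jS_j(\ii\eta_0,\la)\ge3\la^{-1/2}\qquad\text{or}\qquad pN(B,\eta_0/4)\le(\ln2)^2+2\gamma.
\]
\end{thm}

We begin by finding the deterministic set that carries the large weights.

\begin{lem}\label{container}
Suppose $\tb\le K$ for a fixed $K$, and let $\la\ge1$. There is a deterministic set $U\subset V$ with
\[
|U|=O(\la^2/p),\qquad p\sum_{v\notin U}\bE w_v(\ii\eta_0)^2=O(\la^{-2}+p).
\]
\end{lem}
\begin{proof}
Fix $y\ge1$ with $C_0(1+2K)y^{-2}\le1/2$, and write $w_v=w_v(\ii y)$. Then $w_v\ge w_v(\ii\eta_0)$ and $p\sum_{v\in V}w_v\le2y^2\theta$. In particular, $U=\{v:\bE w_v>\la^{-2}\}$ has at most $2y^2K\la^2/p$ elements. Lemma \ref{var} gives
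\[
\bE w_v^2\le(\bE w_v)^2+\tfrac12\bE w_v^2+C_0y^{-2}\,\bE\big[w_v\theta\one\{\theta>2K\}\big].
\]
Rearranging and summing over $v\notin U$,
\[
p\sum_{v\notin U}\bE w_v^2\le4y^2K\la^{-2}+4C_0\,\bE\big[\theta^2\one\{\theta>2K\}\big].
\]
The last expectation is at most $4\Var\theta=O(p)$.
\end{proof}

Next we show that passing to a Schur complement on such a set loses few small singular values.

\begin{lem}\label{reduce}
Suppose all square submatrices of $B$ are invertible. Let $I\subset V_1$ and $J\subset V_2$ have the same size, and set
\[
B'=B_{IJ}-B_{IJ^c}(B_{I^cJ^c})^{-1}B_{I^cJ},\qquad h=\sum_{v\notin I\cup J}w_v(\ii\eta_0).
\]
Then $N(B,\eta_0/4)\le N(B',\eta_0)+4h$.
\end{lem}
\begin{proof}
Let $\Sigma$ be the diagonal matrix of those singular values of $B$ that are at most $\eta_0$. Let the columns of $X$ and $Y$ be the corresponding right and left singular vectors. Write $X_J$ and $Y_I$ for the restrictions to the indicated rows. Since $(B')^{-1}=(B^{-1})_{JI}$,
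\begin{equation}\label{trunc}
\big\|(B')^{-1}-X_J\Sigma^{-1}Y_I^*\big\|\le1/\eta_0.
\end{equation}
The matrices $XX^*$ and $YY^*$ are dominated by twice the corresponding diagonal blocks of $\Pi(\ii\eta_0)$. So $\|X_{J^c}\|_{HS}^2+\|Y_{I^c}\|_{HS}^2\le2h$. It follows that $X_J^*X_J$ and $Y_I^*Y_I$ together have at most $4h$ eigenvalues below $1/2$.

Suppose $\|Zx\|\ge c\|x\|$ on a subspace of codimension $q$, and $T$ has $m$ singular values at least $s$. By the min-max principle, $ZT$ then has at least $m-q$ singular values at least $cs$. Apply this to $Y_I\Sigma^{-1}$, take the adjoint, and apply it again with $Z=X_J$. We find that $X_J\Sigma^{-1}Y_I^*$ has at least $N(B,\eta_0/4)-4h$ singular values at least $2/\eta_0$. By (\ref{trunc}), $(B')^{-1}$ has as many that are at least $1/\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{localthm}]
By a diagonal argument, Theorem \ref{smallthm} with $\e=\eta_0$ remains valid for $\Lambda=\la^3$ if $\la\to\infty$ slowly enough. We also require $\la p\to0$ and $\la^3\le d$.

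Take $U$ from Lemma \ref{container}. For large $n$, choose deterministic $I\subset V_1$ and $J\subset V_2$ of size $\lfloor\la^3/p\rfloor$ with $U\subset I\cup J$. Given the $\delta_{ij}$, each minor of $B$ is a polynomial in the Gaussians with nonzero constant term. So Lemma \ref{reduce} applies almost surely. We have $B'=M'+A_{IJ}$ with $M'$ independent of $A_{IJ}$. Conditioning on $M'$ and using Theorem \ref{smallthm}, we get $pN(B',\eta_0)\le(\ln2)^2+\gamma$ with high probability.

Now suppose $\max_jS_j(\ii\eta_0,\la)<3\la^{-1/2}$. The inequality $w\le w/(1+\la w)+\la w^2$ gives
\[
ph\le6(1+p\la)\la^{-1/2}+\la p\sum_{v\notin U}w_v(\ii\eta_0)^2.
\]
By Lemma \ref{container}, the right side has expectation $O(\la^{-1/2}+\la p)\to0$. The theorem follows from Lemma \ref{reduce}.
\end{proof}

\section{Proof of Theorem \ref{upper}}
\begin{proof}
Since $\Delta$ is constant on $(0,\e_*]$, we may assume $\e\ge\e_*$. Perturbing $M$ by at most $\e/n$ in norm and replacing $\e$ by $(1+1/n)\e$, we may also assume that all square submatrices of $M$ are invertible. After passing to a subsequence, one of three cases holds.

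\emph{Case 1: $\e\ge\eta_0/4$.} The claim is the last sentence of Theorem \ref{spreadthm}.

\emph{Case 2: $\e<\eta_0/4$ and $\tb\to\infty$.} Apply Theorem \ref{spreadthm} with $\tau=10/\tb$, and then Lemma \ref{large}.

\emph{Case 3: $\e<\eta_0/4$ and $\tb$ is bounded.} Fix $\gamma>0$, and take $\la$ as in the proof of Theorem \ref{localthm}. If the second alternative of that theorem holds, then $pN(B,\e)\le(\ln2)^2+2\gamma$.

For the first alternative, put $t=\la^{-1/2}$ and $\tau=\eta_0^2/t$. Then $\tau\to0$, and $p\le t$ for large $n$. Let $\cX$ be the set of $(\ii\eta_0,\la,t)$-exceptional indices. If $S_j(\ii\eta_0,\la)\ge3t$, then every $v\in V_{3-j}\setminus\cX$ has $Q_v(\ii\eta_0)\ge t$, and so $w_v(\ii\eta_0)\le\tau$. Therefore
\[
\ell(\tau)\le p\sum_{v\in\cX}w_v(\ii)
\]
on the first alternative. The right side is $\oP$ by Lemma \ref{weighted}, since $\la t\to\infty$. Together with Theorem \ref{spreadthm}, this shows that with high probability
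\[
pN(B,\e)\le\max\Big\{(\ln2)^2+2\gamma,\ \Big(\frac2\pi+\gamma\Big)\e\sqrt d+\gamma\Big\}.
\]
As $\gamma$ is arbitrary, the proof is complete.
\end{proof}

\section{The Extremal Shifts}
We now prove Theorem \ref{lower}. The first part applies the test vector from Zeng's proof of Theorem \ref{zeng} to a whole subspace.

\begin{lem}\label{test}
Let $0\le k\le n$ and $r\le n$. Partition the $(n+k)\times n$ matrices
\[
M=\begin{pmatrix}LI_{n-r}&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}A^{11}&A^{12}\\A^{21}&A^{22}\end{pmatrix}
\]
in the same way. If $L\e/d\to\infty$, then $N(M+A,\e)\ge(1-\oP)\dim\ker A^{22}$.
\end{lem}
\begin{proof}
Condition on $A^{22}$, and let the $D$ columns of $X$ be an orthonormal basis of its kernel. Put
\[
Z=\begin{pmatrix}-L^{-1}A^{12}X\\X\end{pmatrix},\qquad\text{so that}\qquad(M+A)Z=-\frac1L\begin{pmatrix}A^{11}\\A^{21}\end{pmatrix}A^{12}X.
\]
By independence, $\bE\|(M+A)Z\|_{HS}^2\le2d^2D/L^2=o(\e^2)D$. So all but $\oP D$ singular values of $(M+A)Z$ are at most $\e$. Since $\|Zx\|\ge\|x\|$ for all $x$, the min-max principle gives the claim.
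\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For part 1, take $k=0$ and $r=\lceil2(\ln2)/p\rceil$. The rank of $A^{22}$ is at most the matching number of its graph. By (\ref{ks}) and Lemma \ref{phi}, $p\dim\ker A^{22}\ge(\ln2)^2-\oP$. Now apply Lemma \ref{test}.

For part 2, let $M=0$ and $z=\ii\eta$. By (\ref{cavity}), $\bE_vQ_v\le\nu+p$ for $v\in V_2$. Hence $\bE[(\eta^2+Q_v)/(\eta^2+\nu+p)]\le1$. The average of $\eta^2+Q_v=\eta^2/w_v$ over $V_2$ is at least $d\eta^2/\nu$, so
\begin{equation}\label{reverse}
\bE\,\frac{d\eta^2}{\nu(\ii\eta)\big(\nu(\ii\eta)+\eta^2+p\big)}\le1.
\end{equation}
At $\eta=1$, Jensen's inequality gives $\tb(\tb+2)\ge d$, so $\tb\to\infty$.

Now fix $s>0$ and take $\eta=s\e$. Lemmas \ref{nu} and \ref{large} give $\nu(\ii\eta)\le(1+\oP)\eta\sqrt d$, and we have $\eta^2+p=o(\eta\sqrt d)$. So the positive random variable in (\ref{reverse}) is at least $1-\oP$. Its mean is at most $1$, and hence it tends to $1$ in probability. Therefore $\nu(\ii s\e)/(\e\sqrt d)\to s$ in probability.

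Let $\mu_n$ place mass $p/(\e\sqrt d)$ at each point $\s_j(A)/\e$. We have shown that for every $s>0$,
\[
\int\frac{d\mu_n(x)}{x^2+s^2}\to\frac1s=\frac2\pi\int_0^\infty\frac{dx}{x^2+s^2}\quad\text{in probability}.
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $s$. The continuity theorem for Stieltjes transforms, in the variable $x^2$, then gives $\mu_n([0,1])\to2/\pi$. This proves part 2, and with it Theorem \ref{main}.
\end{proof}

\section{Discussion on the Least Singular Value}
Theorem \ref{main} tolerates $o(1/p)$ stray singular values. To protect $\s_n$ we must rule out even one, and this is the source of the logarithm in Theorem \ref{rect}.

\begin{proof}[Proof of Theorem \ref{rect}]
For part 1, use Lemma \ref{test} with $r=\lceil1/p\rceil$ and $L$ large. The $r$ columns of $A^{22}$ vanish independently, each with probability $(1-p)^{r+k}\ge cp^{1-\gamma}$. With high probability one of them does, and then $N(M+A,\e_n)\ge1$ with high probability.

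For part 2, deleting rows can only decrease $\s_n$, so assume $k=\lceil(1+\gamma)p^{-1}\ln(1/p)\rceil$. It suffices to show $\bP[\s_n(B)\le\e]\le n^{-c}$ for $\e=1/(2\sqrt n)$. Let
\[
\cX=\{v\in V_2:Q_v(\ii\e)<1\}.
\]
If $\s_n(B)\le\e$, then $\sum_{v\in V_2}w_v(\ii\e)\ge1/2$. By (\ref{schur}), the indices outside $\cX$ contribute at most $n\e^2=1/4$. So we must have
\begin{equation}\label{quarter}
\sum_{v\in\cX}w_v(\ii)\ge1/4.
\end{equation}
We bound the probability of (\ref{quarter}) separately for small and large $\theta$.

For $v\in V_2$, the block of $\Pi^{(v)}(\ii\e)$ on $V_1$ has trace at least $k$. Lemma \ref{row} with a large fixed $\la$ gives
\[
\bP_v[v\in\cX]\le\exp\Big(\la-\frac{\la pk}{(1+p\la)(1+\la)}\Big)=O(p^{1+\gamma/2}).
\]
Apply Lemma \ref{weighted} with $\Theta=\ln^2n$ and a large fixed $q$. The probability that $\theta\le\ln^2n$ and (\ref{quarter}) both hold is $O(p^{\gamma/4}\ln^6n)$.

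By (\ref{exc}), with probability $1-O(n^{-2})$ no index is $(\ii,1,3\ln n)$-exceptional or $(\ii\e,\ln n,3)$-exceptional. Assume this, and assume $\theta>\ln^2n$. By (\ref{sides}), $S_2(\ii,1)\ge(\theta-pk)/4\ge(\ln^2n)/5$. So every $u\in V_1$ has $w_u(\ii\e)\le w_u(\ii)\le6/\ln^2n$. The weights $w_u(\ii\e)$ sum to at least $k$, and hence $S_1(\ii\e,\ln n)\ge pk/2$. Thus $Q_v(\ii\e)\ge pk/2-4\ge1$ for all $v\in V_2$. The set $\cX$ is then empty and (\ref{quarter}) fails.
\end{proof}

Lemma \ref{test} uses only the mean and variance of the $\xi_{ij}$. Our two zero-block examples therefore work for any centered entries of variance $1$. The upper bound does use the Gaussian law, and the proof of Lemma \ref{det} breaks down when the $\xi_{ij}$ have atoms. We leave open the following question:
\begin{quote}
Is $(\ln2)^2/p$ still the threshold when the nonzero entries are random signs?
\end{quote}

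\begin{thebibliography}{BKMS21}
\bibitem[BKMS21]{BKMS21} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BLS13]{BLS13} C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. \emph{Probab. Theory Related Fields} 157, 2013.
\bibitem[BR19]{BR19} A. Basak and M. Rudelson. The circular law for sparse non-Hermitian matrices. \emph{Ann. Probab.} 47, 2019.
\bibitem[HSW26]{HSW26} X. Hu, Z. Song, and X. Wu. Least singular values of Gaussian matrices with deterministic shifts. arXiv:2610.27008, 2026.
\bibitem[JSS22]{JSS22} V. Jain, A. Sah, and M. Sawhney. On the smoothed analysis of the smallest singular value with discrete noise. \emph{Bull. Lond. Math. Soc.} 54, 2022.
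\bibitem[KS81]{KS81} R. Karp and M. Sipser. Maximum matchings in sparse random graphs. \emph{Proc. 22nd FOCS}, 1981.
\bibitem[L\"uc94]{Lu94} W. L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem[Mur00]{Mu00} K. Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem[\'Sni02]{Sn02} P. \'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.} 193, 2002.
\bibitem[SSZ24]{SSZ24} R. Shah, N. Srivastava, and E. Zeng. Sparse pseudospectral shattering. arXiv:2411.19926, 2024.
\bibitem[Tik16]{Ti16} K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.} 212, 2016.
\bibitem[TV08]{TV08} T. Tao and V. Vu. Random matrices: the circular law. \emph{Commun. Contemp. Math.} 10, 2008.
\bibitem[TV10a]{TV10a} T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. \emph{Ann. Probab.} 38, 2010.
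\bibitem[TV10b]{TV10b} T. Tao and V. Vu. Smooth analysis of the condition number and the least singular value. \emph{Math. Comp.} 79, 2010.
\bibitem[Zen22]{Ze22} E. Zeng. Invertibility of sparse complex Gaussian matrices. arXiv:2206.04275, 2022.
\end{thebibliography}

\end{document}
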